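\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Time Horizons for Safety Certificates\\ with Nearly Full Robustness Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If an ordinary differential equation in $\RR^n$ stays in a bounded safe set under disturbances of size $\varepsilon$, then the states it reaches within some finite time contain a safety certificate for disturbances of size $(1-\delta)\varepsilon$. We determine the worst-case growth of this time as $\delta\to0$, for fixed $\varepsilon$, $n\geq2$, and sufficiently large fixed bounds on the safe set and the vector field. It is of order $\delta^{-(2n+1)/3}$ under a bound on the Lipschitz constant, and of order $\delta^{-(n+3)/4}$ under a bound on the $C^2$ norm. Bounds on all derivatives cannot lower the exponent below $(n-7)/4$.
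\end{abstract}

\section{Introduction}

A proof of safety should cover as much as possible of the disturbance that a system tolerates. Suppose that an ordinary differential equation stays in a bounded safe set under all disturbances of size $\varepsilon$. Extending an argument of Fr\"anzle~\cite{Fraenzle}, Ratschan~\cite{Ratschan} showed that a finite time reach set then yields a safety certificate. That certificate covers disturbances of size $\varepsilon/2$. In this paper we determine how long one has to wait, in the worst case, for a certificate that gives up only a small fraction $\delta$ of the margin.

Converse theorems for barrier certificates have since been extended to certificates that account for the disturbance~\cite{Liu} and to differential inclusions~\cite{Maghenem}. These extensions use reach sets over unbounded time. Rates are known under stability assumptions. For stable linear systems in discrete time, logarithmically many steps yield an invariant approximation of the reach set~\cite{Rakovic}, and for the related Hamilton--Jacobi equations there are exponential rates near stable solutions (see, for example,~\cite{Jin}).

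We assume no stability. The worst-case time turns out to be of order $\delta^{-(2n+1)/3}$ under a Lipschitz bound, and of order $\delta^{-(n+3)/4}$ under a $C^2$ bound. The lower bounds come from systems, depending on $\delta$, whose reach set has to fill small cells one after another. Ratschan's certificate attains the first bound. To attain the second we average the signed distance functions of many reach sets. Finally, we show that no further bounds on derivatives can lower the second exponent by more than $5/2$.

\section{Problem Definition}

We use the terminology of~\cite{Ratschan}, except that initial sets are compact and disturbances are measurable. Throughout, $n\geq2$, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm.

\begin{definition}
A \emph{safety verification problem} $(f,I,U)$ consists of a smooth vector field $f$ on $\RR^n$, a non-empty compact set $I\subseteq\RR^n$, and a set $U\subseteq\RR^n$. It has \emph{radius} $\rho$ iff $\RR^n\setminus U$ lies in a closed ball of radius $\rho$.
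\end{definition}

\begin{definition}
An \emph{$\varepsilon$-solution} is an absolutely continuous curve $x$ whose \emph{disturbance} $\dot x-f(x)$ has norm at most $\varepsilon$ almost everywhere. We write $R^T_\varepsilon(X)$ for the set of states that $\varepsilon$-solutions from $X$ take at times in $T$, and abbreviate $R^t_\varepsilon:=R^{\{t\}}_\varepsilon$ and $R_\varepsilon:=R^{[0,\infty)}_\varepsilon$.
\end{definition}

\begin{definition}
The problem has \emph{robustness margin} $\varepsilon>0$ iff $R_\varepsilon(I)\cap U=\emptyset$. An \emph{$\varepsilon$-robust safety certificate} is a set $V$ with $I\subseteq V$, $R_\varepsilon(V)\subseteq V$, and $V\cap U=\emptyset$.
\end{definition}

The quantity that we study is the following.

\begin{definition}
For a problem with a given robustness margin $\varepsilon$ and for $0<\delta\leq\frac12$, the \emph{horizon} $T_\delta$ is the infimum of all $t$ such that $R^{[0,t]}_\varepsilon(I)$ contains a $(1-\delta)\varepsilon$-robust safety certificate.
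\end{definition}

The definition does not prescribe how the certificate is constructed. Since the smallest such certificate is $R_{(1-\delta)\varepsilon}(I)$, we have:

\begin{property}\label{prop:lower}
If no $\varepsilon$-solution from $I$ reaches a certain point of $R_{(1-\delta)\varepsilon}(I)$ before time $t$, then $T_\delta\geq t$.
\end{property}

As far as we know, the following is all that was available for general nonlinear systems:
\begin{itemize}
\item If the safe set is bounded, then for every $\Delta>0$ there is a $t$ such that $R^{[0,\Delta]}_{\varepsilon/2}(R^{[0,t]}_\varepsilon(I))$ is an $\frac\varepsilon2$-robust safety certificate~\cite[Theorem~2]{Ratschan}.
\item The proof packs disjoint balls into the safe set. Carried out for general $\delta$ and Lipschitz constant $L$, it gives a horizon of order at most $L^{-1}(L\rho/\varepsilon)^n\delta^{-n}$.
\end{itemize}

Our first result is that this certificate appears earlier than the packing argument predicts, and that under a Lipschitz bound no other construction does better in the worst case.

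\begin{theorem}\label{thm:lip}
There are constants $c,C>0$, depending only on $n$, with the following properties. Let $L,\varepsilon,\rho>0$, $0<\delta\leq\frac12$, and
\[ B:=\frac1L\Bigl(\frac{L\rho}{\varepsilon}\Bigr)^n\delta^{-(2n+1)/3}. \]
\begin{enumerate}
\item[(a)] For every problem with $\|Df\|\leq L$, robustness margin $\varepsilon$ and radius $\rho$, there is a $t$ with $t+1/L\leq CB$ such that $R^{[0,1/L]}_{(1-\delta)\varepsilon}(R^{[0,t]}_\varepsilon(I))$ is a $(1-\delta)\varepsilon$-robust safety certificate. In particular, $T_\delta\leq CB$.
\item[(b)] If $\delta\leq c$ and $L\rho/\varepsilon\geq C$, then some such problem, with a single initial state, has $T_\delta\geq cB$.
\end{enumerate}
\end{theorem}

Passing to the field $x\mapsto f(\varepsilon x/L)/\varepsilon$ multiplies lengths by $L/\varepsilon$ and times by $L$, and turns the margin into $1$. We use this scaling to normalize bounds on derivatives.

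\begin{definition}
For $1\leq\alpha\leq2$, a smooth $f$ is \emph{$\alpha$-regular} iff $\|Df(x)\|\leq1$ and $\|Df(x)-Df(x')\|\leq2\|x-x'\|^{\alpha-1}$ for all $x\neq x'$.
\end{definition}

For $\alpha=1$ the second condition follows from the first. For $\alpha=2$ it bounds the second derivative. Our main result is:

\begin{theorem}\label{thm:main}
Let $1\leq\alpha\leq2$ and
\[ \kappa:=1+\frac{2(n-1)}{\alpha(\alpha+2)}. \]
\begin{enumerate}
\item[(a)] Every problem with $\alpha$-regular $f$, $\|f\|\leq M$, robustness margin $1$ and radius $\rho$ has $T_\delta\leq C\rho^n\delta^{-\kappa}$ for $0<\delta\leq\frac12$, where $C$ depends only on $n$ and $M$.
\item[(b)] There are $c,C>0$, depending only on $n$, such that for all $\delta\leq c$ and $\rho\geq C$ some such problem, with $M=9$ and a single initial state, has $T_\delta\geq c\rho^n\delta^{-\kappa}$.
\end{enumerate}
\end{theorem}

For $\alpha=2$ we get $\kappa=(n+3)/4$. A smooth field becomes bounded and $2$-regular if we cut it off away from the safe set and scale it. So every fixed robustly safe problem with bounded safe set has $T_\delta=O(\delta^{-(n+3)/4})$.

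The examples for Theorem~\ref{thm:main}(b) have large third derivatives. The last result shows that the term $n/4$ in the exponent does not depend on this.

\begin{theorem}\label{thm:smooth}
Let $n\geq8$ and $\eta>0$. There are a singleton $I$, the complement $U$ of a ball, and numbers $M_0,M_1,\dots$ such that for every sufficiently small $\delta$ some problem $(f,I,U)$ with robustness margin $1$ satisfies $\|D^kf\|\leq M_k$ for all $k\geq0$, and $T_\delta\geq\delta^{-(n-7)/4+\eta}$.
\end{theorem}

Section~\ref{sec:prelim} collects standard facts. The upper bounds are proved in Sections~\ref{sec:lip} and~\ref{sec:avg}, the matching lower bounds in Section~\ref{sec:lower}, and Theorem~\ref{thm:smooth} in Section~\ref{sec:smooth}.

\section{Preliminaries}\label{sec:prelim}

From now on the robustness margin is $1$, and $A_t:=R^{[0,t]}_1(I)$. These sets increase with $t$, and $R_1^{[0,s]}(A_t)=A_{t+s}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and may change from line to line. Up to the end of Section~\ref{sec:avg} the problem has radius $\rho$, and $f$ is $\alpha$-regular with flow $\varphi$. Then
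\begin{equation}\label{eq:taylor}
\|f(x+z)-f(x)-Df(x)z\|\leq2\|z\|^\alpha .
\end{equation}

Filippov's existence theorem and the maximum principle~\cite{LeeMarkus} give:

\begin{property}\label{prop:pmp}
Every $A_t$ is compact. Every point of $A_t\setminus I$ is reached from $I$ in minimal time by some $1$-solution $\gamma$. It satisfies $\dot\gamma=f(\gamma)+p/\|p\|$ for a nowhere vanishing solution $p$ of $\dot p=-Df(\gamma)^Tp$.
\end{property}

Adding a curve $z$ to a solution changes its disturbance by at most $\|z\|+\|\dot z\|$. Taking $z$ affine in time we obtain:

\begin{property}\label{prop:steer}
\begin{enumerate}
\item[(a)] If $\|x-x'\|\leq\delta/2$, then $R^1_{1-\delta}(\{x\})\subseteq R^1_1(\{x'\})$.
\item[(b)] Let $0<r\leq1$. In time $r$, $1$-solutions lead from $x$ to every point within $r/2$ of $\varphi(x,r)$, and to $x$ from every point within $r/2$ of $\varphi(x,-r)$.
\end{enumerate}
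\end{property}

In particular, $\rho\geq\frac12$. The next fact is from~\cite[Section~5]{Ratschan}, and follows by cutting a solution at integer times.

\begin{property}\label{prop:cut}
If $R^1_\varepsilon(X)\subseteq X$, then $V:=R^{[0,1]}_\varepsilon(X)$ satisfies $R_\varepsilon(V)\subseteq V$.
\end{property}

\section{Finite Time Converse Theorem under a Lipschitz Bound}\label{sec:lip}

When the reach set advances by $h$, the packing argument accounts for a ball of radius about $h$. We will show that slightly earlier the reach set has swept a flat cylinder of height about $h$ and of much larger width $\ell$. For $0<h\leq1$ put
\begin{equation}\label{eq:scales}
\ell:=h^{2/(2+\alpha)},\qquad \sigma:=\ell^{1-\alpha/2}\leq1,
\qquad\text{so that}\qquad
\frac h\sigma=\ell^\alpha,\quad \frac\ell\sigma=\frac h\ell=\ell^{\alpha/2}.
\end{equation}
The idea is that bending an optimal solution sideways costs disturbance only to second order. Variations of this kind also underlie the interior sphere and semiconcavity results of~\cite{CannarsaFrankowska,CannarsaCardaliaguet}. Let $\theta:=1/400$ and $h_0:=\theta^3$.

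\begin{lemma}\label{lem:sweep}
Let $0<h\leq h_0$ and $2\leq s<t$. If some $x\in A_t$ has $\dist(x,A_s)>h$, then $A_{t-\sigma}\setminus A_{s-\sigma}$ has volume at least $c\,h\ell^{n-1}$.
\end{lemma}

\begin{proof}
The minimal time for reaching $x$ lies in $(s,t]$. Take the solution from Property~\ref{prop:pmp}, and parametrize its final piece of duration $2\sigma$ as $\gamma:[-\sigma,\sigma]\to\RR^n$. Then $\gamma(-\sigma)\in A_{t-2\sigma}$ and $\gamma(\sigma)=x$. Scale $p$ so that $\nu:=p(0)$ is a unit vector, and let $u:=p/\|p\|$. Let $\Phi$ solve $\dot\Phi=Df(\gamma)\Phi$ with $\Phi(0)$ the identity. On $[-\sigma,\sigma]$ we have $\|\Phi\|\leq3$, $\|p\|\leq3$, and $\Phi^Tp=\nu$.

For $v\perp\nu$ with $\|v\|\leq\theta\ell$, and for $h/12\leq r\leq h/6$, define
\[ z(\tau):=\Phi(\tau)\Bigl(\bigl(1-\tfrac{|\tau|}\sigma\bigr)v-\bigl(1+\tfrac\tau\sigma\bigr)r\nu\Bigr). \]
Then $z(-\sigma)=0$, $z(0)=v-r\nu$, and $\|z(\sigma)\|\leq h$. Since $h/\ell\leq h^{1/3}\leq\theta$, also $\|z\|\leq4\theta\ell$.

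The disturbance of $\gamma+z$ is $u+a-e$, where
\[ a:=\Phi(\pm v-r\nu)/\sigma,\qquad e:=f(\gamma+z)-f(\gamma)-Df(\gamma)z. \]
By \eqref{eq:taylor} and \eqref{eq:scales},
\[ u^Ta=-\frac r{\sigma\|p\|}\leq-\frac{\ell^\alpha}{36},\qquad
\|a\|\leq4\theta\ell^{\alpha/2},\qquad \|e\|\leq8\theta\ell^\alpha . \]
Hence
\[ \|u+a-e\|\leq1+u^Ta+\tfrac12\|a\|^2+\|e\|\leq1-\bigl(\tfrac1{36}-8\theta^2-8\theta\bigr)\ell^\alpha\leq1, \]
and $\gamma+z$ is a $1$-solution.

Its midpoint $\gamma(0)+v-r\nu$ therefore lies in $A_{t-\sigma}$. It does not lie in $A_{s-\sigma}$, since otherwise the endpoint would be a point of $A_s$ within $h$ of $x$. As $v$ and $r$ vary, the midpoints fill a cylinder of radius $\theta\ell$ and height $h/12$.
\end{proof}

So the reach set is almost stationary during some time window:

\begin{lemma}\label{lem:window}
For $0<h\leq h_0$ and $\tau\geq1$ there is an $s\geq2$ with $s+\tau\leq C\tau\rho^n/(h\ell^{n-1})$ such that every point of $A_{s+\tau}$ is within $h$ of $A_s$.
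\end{lemma}

\begin{proof}
Consider $s=2+j\tau$ for $j=0,1,\dots$. The sets $A_{s+\tau-\sigma}\setminus A_{s-\sigma}$ are pairwise disjoint and lie in a ball of radius $\rho$. By Lemma~\ref{lem:sweep}, at most $C\rho^n/(h\ell^{n-1})$ values of $j$ fail. Additive constants are absorbed because $\rho\geq\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}(a)]
By scaling, let $L=\varepsilon=1$. Apply Lemma~\ref{lem:window} with $\alpha=1$, $h=h_0\delta$, $\tau=1$, and put $t:=s+1$. Since $h\ell^{n-1}=h^{(2n+1)/3}$, we have $t+1\leq CB$. By Property~\ref{prop:steer}(a),
\[ R^1_{1-\delta}(A_t)\subseteq R^1_1(A_s)\subseteq A_t . \]
By Property~\ref{prop:cut}, no $(1-\delta)$-solution leaves $R^{[0,1]}_{1-\delta}(A_t)$. This set contains $I$ and lies in $A_{t+1}$, which is disjoint from $U$.
\end{proof}

\section{Finite Time Converse Theorem by Averaging}\label{sec:avg}

The preceding proof waits until the reach set advances by less than $\delta$. For $\alpha>1$ a much larger advance, of order $\delta^{1/\alpha}$, is acceptable if it is spread over a long window. Let
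\[ d_t(x):=\dist(x,A_t)-\dist(x,\RR^n\setminus A_t) \]
be the signed distance to $A_t$. It is $1$-Lipschitz in $x$ and non-increasing in $t$.

We use two known ideas. The signed distance to a moving front satisfies a differential inequality~\cite{BSS}, and inequalities that are convex in the gradient survive averaging, as in weak KAM theory~\cite{FathiSiconolfi}. The difficulty is that the inequality for $d_t(x)$ involves $f$ at the nearest boundary point, rather than at $x$. The resulting error is as large as the advance. On the zero set of the average, however, these errors cancel if the gradients of the $d_t$ agree. If the gradients disagree, their average is shorter, which pays for the error.

\begin{lemma}\label{lem:avg}
Let $\|f\|\leq M$, $0<\delta\leq\frac12$, $s\geq1$ and $\tau,h>0$. Assume that $H:=(4M+1)h$ satisfies $H^\alpha\leq\delta/96$ and $H\leq\delta\tau/4$, and that every point of $A_{s+\tau}$ is within $h$ of $A_{s-1}$. Let
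\[ \beta(x):=\frac1\tau\int_s^{s+\tau}d_t(x)\,dt . \]
Then $V:=\{x\mid\beta(x)\leq0\}$ is a $(1-\delta)$-robust safety certificate, and $A_s\subseteq V\subseteq A_{s+\tau}$.
\end{lemma}

\begin{proof}
The inclusions follow from $d_{s+\tau}\leq\beta\leq d_s$. It remains to prove invariance. Note that $h\leq H\leq\frac14$.

We first show that
\begin{equation}\label{eq:osc}
0\leq d_s-d_{s+\tau}\leq H .
\end{equation}
Let $y\notin A_s$ and $y':=\varphi(y,-4h)$. By Property~\ref{prop:steer}(b), no point within $2h$ of $y'$ lies in $A_{s-1}$. Hence $y'\notin A_{s+\tau}$, while $\|y-y'\|\leq4Mh$. So the distances to the complements of $A_s$ and $A_{s+\tau}$ differ by at most $4Mh$. The distances to the sets themselves differ by at most $h$, and \eqref{eq:osc} follows.

Next, $\partial A_t$ is a null set for $t>0$. Indeed, each $x\in A_t$ lies on a $1$-solution from $I$ that is defined on $[0,t]$. For small $r$, take a piece of it of duration $r$ that contains $x$, and apply Property~\ref{prop:steer}(b) to its first point. This gives a ball in $A_t$ of radius $r/2$ whose center is within $(2M+1)r$ of $x$. So $\partial A_t$ contains no Lebesgue density point of itself.

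By the theorems of Rademacher, Lebesgue and Fubini, for almost all $(x,t)$ we therefore have $x\notin\partial A_t$, and both $\nu_t:=\nabla d_t(x)$ and $\partial_td_t(x)$ exist. In this case $\nu_t$ is a unit vector, and $y:=x-d_t(x)\nu_t$ is the point of $\partial A_t$ nearest to $x$. Let $y(\cdot)$ solve $\dot y=f(y)+\nu_t$ with $y(0)=y$, and let $r>0$ be small. We have two cases:
\begin{itemize}
\item If $d_t(x)>0$, we use that $y(r)\in A_{t+r}$. This gives
\[ d_{t+r}(x)\leq\|x-y(r)\|=d_t(x)-r\bigl(1+\nu_t^Tf(y)\bigr)+o(r). \]
\item If $d_t(x)<0$, we use that $y$ is a limit of points outside $A_t$, so that $y(-r)$ is a limit of points outside $A_{t-r}$. This gives
\[ d_{t-r}(x)\geq-\|x-y(-r)\|=d_t(x)+r\bigl(1+\nu_t^Tf(y)\bigr)+o(r). \]
\end{itemize}
In both cases $1+\nu_t^Tf(y)\leq-\partial_td_t(x)$. With $Q(v):=v^TDf(x)v$, inequality \eqref{eq:taylor} yields
\begin{equation}\label{eq:point}
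1+\nu_t^Tf(x)\leq-\partial_td_t(x)+d_t(x)Q(\nu_t)+2|d_t(x)|^\alpha .
\end{equation}

Now let $S:=\{x\mid|\beta(x)|<\min(H,\delta/4)\}$, and write $\langle\cdot\rangle$ for the average over $t\in[s,s+\tau]$. For almost every $x\in S$, inequality \eqref{eq:point} holds for almost every $t$, and $\nabla\beta(x)=\langle\nu_t\rangle=:\bar\nu$. Fix such an $x$, and put
\[ \lambda:=\langle\|\nu_t-\bar\nu\|^2\rangle=1-\|\bar\nu\|^2 . \]
By \eqref{eq:osc} and monotonicity, $|d_t(x)|\leq2H$ and $\langle-\partial_td_t(x)\rangle\leq H/\tau$. On the unit ball, $Q$ is bounded by $1$ and $2$-Lipschitz. Hence
\[ \langle d_tQ(\nu_t)\rangle=\beta\,Q(\bar\nu)+\bigl\langle d_t\,(Q(\nu_t)-Q(\bar\nu))\bigr\rangle
\leq\frac\delta4+4H\sqrt\lambda\leq\frac\delta4+\frac\lambda4+16H^2 . \]
Averaging \eqref{eq:point} now gives
\[ 1+\bar\nu^Tf(x)\leq\frac H\tau+\frac\delta4+\frac\lambda4+24H^\alpha\leq\frac{3\delta}4+\frac\lambda4 . \]
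On the other hand, $(1-\delta)\|\bar\nu\|\leq(1-\delta)(1-\lambda/2)\leq1-\delta-\lambda/4$. Adding the two inequalities, we get
\[ \nabla\beta^Tf+(1-\delta)\|\nabla\beta\|\leq-\delta/4\qquad\text{almost everywhere in }S. \]

Let $\beta_r$ be a mollification of $\beta$ with radius $r$. On any compact subset of $S$, and for small $r$, we have $\nabla\beta_r^T(f+u)\leq-\delta/4+r\leq0$ whenever $\|u\|\leq1-\delta$. Letting $r\to0$, we see that $\beta$ does not increase along a $(1-\delta)$-solution while that solution is in $S$. So no such solution leaves $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $h:=h_0\delta^{1/\alpha}/(4M+1)$ and $\tau:=\delta^{1/\alpha-1}\geq1$. Then $H=h_0\delta^{1/\alpha}=h_0\delta\tau$ satisfies both inequalities of Lemma~\ref{lem:avg}. Lemma~\ref{lem:window}, applied with window length $\tau+1$, provides the required window $[s-1,s+\tau]$. Hence, with constants that now also depend on $M$,
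\[ T_\delta\leq s+\tau\leq\frac{C\tau\rho^n}{h\ell^{n-1}}\leq\frac{C\rho^n}{\delta\ell^{n-1}}\leq C\rho^n\delta^{-\kappa}.\qedhere \]
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

In this section we prove Theorem~\ref{thm:main}(b). Theorem~\ref{thm:lip}(b) follows from the case $\alpha=1$ by scaling.

Write states as $(y,w)\in\RR^{n-1}\times\RR$. We call $y$ the horizontal position and $w$ the height. The following device makes our examples safe. Fix a smooth $\omega:\RR\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\begin{property}\label{prop:confine}
Let $r\geq1$, and let the horizontal and the vertical part of a smooth field $f_0$ both have norm at most $2$. Define
\[ f(y,w):=f_0(y,w)-4\Bigl(\omega(\|y\|-r)\frac y{\|y\|},\ \omega(|w|-r)\frac w{|w|}\Bigr). \]
Then $\|f\|\leq9$, the derivatives of $f-f_0$ of each order are bounded independently of $r$, and $1$-solutions that start with $\|y\|,|w|\leq r$ stay in the ball of radius $3r$ around the origin.
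\end{property}

The last claim holds because each of $\|y\|$ and $|w|$ decreases whenever it is at least $r+1$.

The idea of the example is as follows. The field points downward and almost exactly cancels the largest disturbance. Height can be gained only inside narrow vertical shafts, at speed $O(\delta)$, and moving horizontally loses height. The shafts are lined up along a long winding path. They are blocked by closely spaced floors, and each floor is open in one shaft only, alternately the first and the last. So, between any two floors, a solution has to travel along the whole path and regain all the height that this costs.

Let $r\geq1$ and $h:=\delta^{1/\alpha}$, and take $\ell$ and $\sigma$ from \eqref{eq:scales}. We assume $\delta\leq c$, so that $\ell$, $h/\ell$ and $\delta/\ell^\alpha$, all of which are at most $\delta^{1/4}$, are small.

Take the points of $20\ell\,\mathbb Z^{n-1}$ in an axis-parallel cube of diameter $r/2$ with a corner at the origin. Run through them by the usual back-and-forth Hamiltonian path starting at the origin, and divide each edge into $20$ equal steps. This gives distinct points $y_0=0,y_1,\dots,y_N$ of $\ell\,\mathbb Z^{n-1}$ with
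\begin{equation}\label{eq:path}
N\geq c\,(r/\ell)^{n-1},\qquad\|y_{j+1}-y_j\|=\ell,\qquad\|y_i-y_j\|<20\ell\ \Rightarrow\ |i-j|\leq40 .
\end{equation}
The implication holds because grid edges without a common vertex have distance at least $20\ell$. \emph{Shaft} $j$ is the set $\|y-y_j\|\leq\ell/4$, and \emph{floor} $k$ is the set $w=4kh$. Let $j_k:=0$ for even $k$, and $j_k:=N$ for odd $k$.

Fix smooth functions $\chi:\RR^{n-1}\to[0,1]$ and $\psi:\RR\to[0,1]$ that equal $1$ near the origin, with $\chi(y)=0$ for $\|y\|\geq\frac14$ and $\psi(w)=0$ for $|w|\geq1$. Put $\chi_j(y):=\chi((y-y_j)/\ell)$ and
\[ g(y,w):=-\frac{\ell^\alpha}2\Bigl(1-\sum_j\chi_j(y)\Bigr)
+2\delta\sum_j\chi_j(y)\Bigl(1-\sum_{k\in\mathbb Z:\,j_k\neq j}\psi\bigl(\tfrac wh-4k\bigr)\Bigr). \]
Then $-\ell^\alpha/2\leq g\leq2\delta$, with equality on the left outside the shafts. Let $f$ arise from $f_0:=(0,-1+g)$ by Property~\ref{prop:confine}, let $I:=\{0\}$, and let $U$ be the complement of the ball of radius $3r$. This problem has robustness margin $1$. Put $K:=\lfloor r/(4h)\rfloor$.

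\begin{lemma}\label{lem:reach}
Some $(1-\delta)$-solution from $I$ reaches floor $K$.
\end{lemma}

\begin{proof}
We use two moves. Where $g=2\delta$, the disturbance $(0,1-\delta)$ lets the solution \emph{climb} at speed $\delta$. This is possible at every $y_j$ for heights in $[(4k+1)h,(4k+3)h]$, and at $y_{j_k}$ also for heights in $[(4k-1)h,(4k+1)h]$.

To \emph{hop} from $y_j$ to $y_{j\pm1}$, use for time $\sigma$ a horizontal disturbance of norm $\ell^{\alpha/2}$ and the vertical disturbance $1-2\ell^\alpha-g\in[0,1-\ell^\alpha]$. This is allowed, since $\ell^\alpha+(1-\ell^\alpha)^2\leq(1-\delta)^2$ when $\ell$ and $\delta/\ell^\alpha$ are small. The height drops by $2\ell^\alpha\sigma=2h$.

From $(y_{j_k},4kh)$, climb to height $(4k+3)h$. Then alternate hops with climbs by $2h$ until the position is $y_{j_{k+1}}$, and climb to floor $k+1$. Do this for $k=0,\dots,K-1$.
\end{proof}

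\begin{lemma}\label{lem:slow}
For $1\leq k\leq K$, no $1$-solution from $I$ reaches floor $k$ before time $kNh/(160\delta)$.
\end{lemma}

\begin{proof}
Let $a$ be the horizontal disturbance of a $1$-solution. The vertical one is at most $1-\|a\|^2/2$, so for $|w|\leq r$,
\begin{equation}\label{eq:height}
\dot w\leq g-\|a\|^2/2 .
\end{equation}
Let $0\leq k<K$, let $t_+$ be the first time at floor $k+1$, and let $t_-$ be the last earlier time at floor $k$. The intervals $(t_-,t_+)$ for different $k$ are disjoint, so it suffices to prove $t_+-t_-\geq Nh/(160\delta)$.

Near any point of floor $k$ outside shaft $j_k$ we have $g\leq0$, so the height cannot increase there. Hence the solution is in shaft $j_k$ at time $t_-$. In the same way, it is in shaft $j_{k+1}$ at time $t_+$.

Call a maximal open subinterval of $[t_-,t_+]$ spent outside all shafts an \emph{excursion}. During an excursion, as long as $\|y\|\leq r$, we have $\dot y=a$, and so
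\[ \dot w\leq-\tfrac12\bigl(\ell^\alpha+\|\dot y\|^2\bigr)\leq-\ell^{\alpha/2}\|\dot y\|=-\frac h\ell\|\dot y\| . \]
The height stays between the two floors, so the horizontal length of an excursion is at most $4\ell$. In particular, $\|y\|\leq r$ is never violated. By \eqref{eq:path}, an excursion connects shafts whose indices differ by at most $40$.

Thus at least $N/40$ excursions connect different shafts. Each of these has horizontal length at least $\ell/2$ and loses height at least $h/2$. At all other times $\dot w\leq2\delta$. Therefore $0<4h\leq2\delta(t_+-t_-)-Nh/80$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By the two lemmas and Property~\ref{prop:lower},
\[ T_\delta\geq\frac{KNh}{160\,\delta}\geq\frac{c\,r^n}{\delta\ell^{n-1}}=c\,r^n\delta^{-\kappa}. \]
It remains to check regularity. Since $\delta=h^\alpha$ and $h\leq\ell$, each of the two terms of $g$ has the form $\lambda^\alpha G(x/\lambda)$, where $\lambda\in\{\ell,h\}$ and the first and second derivatives of $G$ are bounded by $C$. The gradient of such a term is bounded by $C$, and its values at $x$ and $x'$ differ by at most
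\[ C\min\bigl(\lambda^{\alpha-1},\lambda^{\alpha-2}\|x-x'\|\bigr)\leq C\|x-x'\|^{\alpha-1}. \]
The term added by Property~\ref{prop:confine} satisfies the same bounds. So $x\mapsto f(x/C_0)$ is $\alpha$-regular for some $C_0\geq1$ depending only on $n$. This substitution keeps the margin and the bound on $\|f\|$, and multiplies lengths and times by $C_0$. For $\rho\geq3C_0$, choose $r:=\rho/(3C_0)$.
\end{proof}

Enlarging the reach set slightly does not avoid this bound. At time $KNh/(320\delta)$, Lemma~\ref{lem:slow} leaves it at distance at least $r/4$ from floor $K$, which every $(1-\delta)$-robust certificate meets.

\section{A Lower Bound with Bounded Derivatives of All Orders}\label{sec:smooth}

To prove Theorem~\ref{thm:smooth} we cannot build a fine pattern into the field. Instead, the horizontal dynamics will run a counter. The vertical dynamics will ensure that a solution which disturbs the counter by much more than $\delta^{1/4}$ loses height irrecoverably.

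Executing assignments by a clock and auxiliary registers goes back to Branicky~\cite{Branicky}, and rounding by a sine function is used by Gra\c{c}a, Campagnolo and Buescu~\cite{GCB}. Bournez~\cite{Bournez} simulates Turing machines by polynomial fields on a compact domain, tolerating disturbances bounded by a high power of the resolution. For our exponent, the tolerated disturbance must be almost as large as the resolution, and all but a fixed number of coordinates must store digits.

\begin{lemma}\label{lem:counter}
Let $m\geq1$ and $r:=2\sqrt{m+3}$. There are a point $\xi_0\in\RR^{m+6}$, a coordinate $y_m$ and, for every large integer $q$, a smooth field $F$ on $\RR^{m+6}$ with the following properties, where $N:=2^q$ and $\lambda:=1/(q^2N)$.
\begin{itemize}
\item For each $k\geq0$, $\sup\|D^kF\|$ is bounded by a polynomial in $q$.
\item Let $\dot\xi=F(\xi)+a$, $\xi(0)=\xi_0$, and $\int_t^{t+1}\|a\|\leq\lambda$ for all $t\geq0$. Then $\xi$ reaches the hyperplane $y_m=\frac12$. It first does so at a time of at least $N^m/8$, and until then $\|\xi\|\leq r$.
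\end{itemize}
\end{lemma}

\begin{proof}
The state consists of real \emph{digits} $y_1,\dots,y_m$, complex registers $z$ and $\tilde z$, and a complex clock $\zeta$. Initially $\zeta=1$ and everything else is $0$. Constants in $O(\cdot)$ depend only on $m$, and $o(\cdot)$ refers to $q\to\infty$.

\emph{The program.} Fix a smooth $S:\RR\to[0,1]$ that is $0$ below $\frac14$ and $1$ above $\frac34$. A \emph{round} consists of $y_1\leftarrow y_1+1/N$, followed, for $j=1,\dots,m$, by:
\begin{itemize}
\item \emph{Rounding:} $z\leftarrow\exp(2\pi iy_j)$; then $z\leftarrow z^2$, $q$ times; then $y_j\leftarrow y_j-\operatorname{Im}z/(2\pi N)$.
\item \emph{Carry, if $j<m$:} $z\leftarrow y_j$; then $z\leftarrow z^2$, $q+2$ times; then $y_{j+1}\leftarrow y_{j+1}+S(\operatorname{Re}z)/N$ and $y_j\leftarrow(1-S(\operatorname{Re}z))\,y_j$.
\end{itemize}
We split each assignment into two instructions. The first writes the right-hand side to $\tilde z$, and the second copies $\tilde z$, or its real part, to the target. A round then has $K$ instructions $u_k\leftarrow g_k$, $0\leq k<K$, where $q\leq K=O(q)$ and $g_k$ does not depend on the register $u_k$.

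\emph{The field.} Let $\dot\zeta=2\pi i\zeta+(1-|\zeta|^2)\zeta$, and let $\vartheta:=\arg\zeta/(2\pi)$. Choose smooth functions $\psi_k(\zeta)\in[0,1]$, with derivatives of each order polynomially bounded in $K$, such that for $\frac12\leq|\zeta|\leq2$ the following holds modulo $K$: $\psi_k=1$ if $K\vartheta-k\in[\frac13,\frac23]$, and $\psi_k=0$ unless $K\vartheta-k\in[\frac14,\frac34]$. For each $k$, add the term $K^3\psi_k(\zeta)(g_k-u_k)$ to the equation of $u_k$. Finally, multiply the field by a fixed compactly supported smooth function that equals $1$ on the ball of radius $r+1$. This defines $F$, and the first claim holds.

\emph{One instruction.} Under the disturbance $a$, the clock satisfies $\frac d{dt}\bigl||\zeta|-1\bigr|\leq-\bigl||\zeta|-1\bigr|+\|a\|$ near the unit circle. Hence $\bigl||\zeta|-1\bigr|\leq2\lambda$, and the continuous lift of $\vartheta$ satisfies $|\dot\vartheta-1|\leq\|a\|$. Consider the interval between the first times at which $\vartheta$ equals $k/K$ and $(k+1)/K$, reading indices of instructions modulo $K$. Its length is within $\lambda$ of $1/K$. On it, $\psi_k$ has integral at least $1/(4K)$, and all other $\psi_{k'}$ vanish. So all registers except $u_k$ change by at most $\lambda$.

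Suppose that all registers have modulus at most $\frac32$ at the start of the interval. Then $g_k$ stays within $O(\lambda)$ of its initial value $g^*$. By variation of constants, $u_k$ stays within $O(\lambda)$ of the segment from its old value to $g^*$. Since $\exp(-K^2/4)\leq\lambda$, it ends at $g^*+O(\lambda)$. Thus each assignment is executed with an error $O(\lambda)$ in the digits and in $z$.

\emph{Repeated squaring.} Let $|z_0|\leq1+1/N$ and $z_{l+1}=z_l^2+O(\lambda)$. Since $\lambda=o(1/N)$, induction gives $|z_l|\leq\exp((2^{l+1}-1)/N)$. So step $l$ amplifies earlier errors by at most $2\exp(2^{l+1}/N)$, and
\begin{equation}\label{eq:square}
z_l=z_0^{2^l}+O(N\lambda)\qquad\text{for }l\leq q+2 .
\end{equation}

\emph{Correctness.} We show by induction over the assignments of the first $\frac34N^m$ rounds that each digit has the form $D_j/N+e_j$ with $|e_j|\leq C_1K\lambda=o(1/N)$. Here $C_1$ is a constant, and $D_j\in\{0,\dots,N\}$ is the corresponding value in an exact counter with base $N$. Under this hypothesis every sequence of squarings starts with $|z_0|\leq1+o(1/N)$. By \eqref{eq:square}, all registers then keep modulus at most $1+o(1)$, as required above, and $\|\xi\|\leq r$.

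In a rounding step, \eqref{eq:square} gives $z=\exp(2\pi iNe_j)+O(N\lambda)$. The new error of $y_j$ is
\[ e_j-\frac{\sin(2\pi Ne_j)}{2\pi N}+O(K\lambda)=O(N^2|e_j|^3)+O(K\lambda). \]
The first term on the right is $o(K\lambda)$. So for large $q$ the new error is at most $C_2K\lambda$, with $C_2$ independent of $C_1$.

In a carry step with $D_j=N$ we get $z=1+o(1)$. If $D_j<N$, we get $|z|\leq(1-\frac1{2N})^{4N}+o(1)\leq\exp(-2)+o(1)$. So $S(\operatorname{Re}z)$ is exactly the correct carry bit. Up to the next rounding of $y_j$ there are at most $K$ instructions, each adding $O(\lambda)$ to its error. A sufficiently large $C_1$ therefore closes the induction.

Each round increases the counter by one and takes time at least $\frac12$. We have $y_m<\frac12$ throughout the first $\frac12N^m-1$ rounds, and $y_m>\frac12$ after $\frac34N^m$ rounds. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
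We may assume $\eta\leq\frac14$. Let $m:=n-7$ and $\mu:=\delta^{\eta/m}$. Apply Lemma~\ref{lem:counter} with the largest $q$ for which $\lambda\geq4\delta^{1/4}\mu^{-1/2}$. As $\delta\to0$, we have $q\to\infty$, $q=O(\log\frac1\delta)$, and $N\geq c\,\delta^{-1/4}\mu^{1/2}/q^2$. Define
\[ f_0(\xi,w):=\Bigl(\mu F(\xi),\ -1+\delta-\frac{w^2}{1+w^2}\Bigr). \]
The product of $\mu$ and any polynomial in $q$ tends to zero. So the derivatives of $f_0$ of each order are bounded independently of $\delta$, and Property~\ref{prop:confine} applies for small $\delta$, with the $r$ of the lemma. It yields a field $f$ for which $I:=\{(\xi_0,0)\}$ and the complement $U$ of the ball of radius $3r$ form a problem with robustness margin $1$.

Under the disturbance $(0,1-\delta)$, the height stays $0$ and the counter runs undisturbed. So $R_{1-\delta}(I)$ contains a point with $w=0$ and $y_m=\frac12$.

Consider a $1$-solution from $I$ that is at this point at time $T$, and let $a$ be its horizontal disturbance. As in \eqref{eq:height}, for $|w|\leq1$ we have
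\[ \dot w\leq\delta-\frac{w^2}{1+w^2}-\frac{\|a\|^2}2 . \]
This is negative for $2\sqrt\delta\leq|w|\leq1$. So the height never exceeds $2\sqrt\delta$, and it cannot return from below $-2\sqrt\delta$. Hence $|w|\leq2\sqrt\delta$ on $[0,T]$. On every subinterval of length at most $1/\mu$, integration and the Cauchy--Schwarz inequality give
\[ \int\|a\|^2\leq8\sqrt\delta+2\delta/\mu\leq10\sqrt\delta,
\qquad \int\|a\|\leq4\delta^{1/4}\mu^{-1/2}\leq\lambda . \]
Extend $a$ by zero after $T$. In the time variable $\mu t$, the disturbance then satisfies the assumption of Lemma~\ref{lem:counter}. The horizontal term added by Property~\ref{prop:confine} vanishes while $\|\xi\|\leq r$, so the lemma gives $T\geq\mu T\geq N^m/8$. For small $\delta$, Property~\ref{prop:lower} now yields
\[ T_\delta\geq c\,\delta^{-m/4+\eta/2}q^{-2m}\geq\delta^{-m/4+\eta}.\qedhere \]
\end{proof}

\section{Conclusion}

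We determined the worst-case time horizon needed to certify all but a fraction $\delta$ of a robustness margin, for bounds on the vector field ranging from Lipschitz to $C^2$. Two questions remain. Under bounds on all derivatives, we have only located the exponent between $(n-7)/4$ and $(n+3)/4$. Under a $C^2$ bound, the proof of Theorem~\ref{thm:lip}(a) with $\alpha=2$ gives the exponent $(n+1)/2$ for the certificate of~\cite{Ratschan}. We do not know whether that certificate can match the averaged one.

\begin{thebibliography}{99}

\bibitem{BSS}
G.~Barles, H.~M. Soner, and P.~E. Souganidis.
Front propagation and phase field theory.
\emph{SIAM J. Control Optim.}, 31, 1993.

\bibitem{Bournez}
O.~Bournez.
One polynomial field for every Euler step and the flow: Polynomial dynamics for P and PSPACE.
arXiv:2610.40025, 2026.

\bibitem{Branicky}
M.~S. Branicky.
Universal computation and other capabilities of hybrid and continuous dynamical systems.
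\emph{Theoret. Comput. Sci.}, 138, 1995.

\bibitem{CannarsaCardaliaguet}
P.~Cannarsa and P.~Cardaliaguet.
Regularity results for eikonal-type equations with nonsmooth coefficients.
\emph{NoDEA Nonlinear Differential Equations Appl.}, 19, 2012.

\bibitem{CannarsaFrankowska}
P.~Cannarsa and H.~Frankowska.
Interior sphere property of attainable sets and time optimal control problems.
\emph{ESAIM Control Optim. Calc. Var.}, 12, 2006.

\bibitem{FathiSiconolfi}
A.~Fathi and A.~Siconolfi.
PDE aspects of Aubry--Mather theory for quasiconvex Hamiltonians.
\emph{Calc. Var. Partial Differential Equations}, 22, 2005.

\bibitem{Fraenzle}
M.~Fr\"anzle.
Analysis of hybrid systems: An ounce of realism can save an infinity of states.
In \emph{Computer Science Logic}, LNCS 1683. Springer, 1999.

\bibitem{GCB}
D.~S. Gra\c{c}a, M.~L. Campagnolo, and J.~Buescu.
Computability with polynomial differential equations.
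\emph{Adv. in Appl. Math.}, 40, 2008.

\bibitem{Jin}
L.~Jin, J.~Yan, and K.~Zhao.
On the inhomogeneous discounted Hamilton--Jacobi equations.
arXiv:2605.05670, 2026.

\bibitem{LeeMarkus}
E.~B. Lee and L.~Markus.
\emph{Foundations of Optimal Control Theory}.
Wiley, 1967.

\bibitem{Liu}
J.~Liu.
Converse barrier functions via Lyapunov functions.
\emph{IEEE Trans. Automat. Control}, 67(1), 2022.

\bibitem{Maghenem}
M.~Maghenem and M.~Ghanbarpour.
A converse robust-safety theorem for differential inclusions.
arXiv:2208.11364, 2022.

\bibitem{Rakovic}
S.~V. Rakovi\'c, E.~C. Kerrigan, K.~I. Kouramas, and D.~Q. Mayne.
Invariant approximations of the minimal robust positively invariant set.
\emph{IEEE Trans. Automat. Control}, 50(3), 2005.

\bibitem{Ratschan}
S.~Ratschan.
Converse theorems for safety and barrier certificates.
\emph{IEEE Trans. Automat. Control}, 63(8), 2018. arXiv:1701.03948.

\end{thebibliography}

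\end{document}
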